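# The Excess Load of Coded MapReduce with Finitely Many Subfiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Coded MapReduce, each of $N$ subfiles is assigned to $pK$ of $K$ servers and is mapped by a random $t=rK$ of them. The minimum shuffling load is known to be $L_0+o(N)$ for an explicit $L_0$. We study the $o(N)$ term for $2\le t\le K-1$, allowing arbitrary nonlinear one-round codes. For every outcome of the Map phase, we determine the excess over $L_0$ within a factor $O(t^2\sqrt{\log t})$, uniformly in $K$ and $N$. For $r<p$, we deduce that the relative excess is $\exp\big(-\Theta(N/(t^2\binom Kt))\big)$, up to factors polynomial in $t$. We also show that for fixed $r$ the relative excess is at least of order $1/(\log N\sqrt{\log\log N})$, as long as this denominator is below a small multiple of $K$.

## I. Introduction

A MapReduce job [1] computes intermediate values from the subfiles of its input, shuffles these values among servers, and reduces them to outputs. Li, Maddah-Ali and Avestimehr [2], building on coded caching [3], showed that mapping every subfile at $t$ servers allows one transmission to serve $t$ receivers. Their scheme has load $L_0+o(N)$, which they proved asymptotically optimal within a factor $3+\sqrt5$. Li, Maddah-Ali, Yu and Avestimehr [4] then proved the lower bound $L_0$, which settles the leading term.

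Much less is known for a given $N$. The bound of [4] depends only on how many servers mapped each subfile, so it cannot distinguish a good Map outcome from a bad one. Kiamari, Wang and Avestimehr [5] treated three servers, and Wang and Wu [6] gave schemes for arbitrary placements with sufficient conditions for optimality. Konstantinidis and Ramamoorthy [7] reduced the number of subfiles by giving up one unit of coding gain. In the related caching problem, the finite-length converses of [8], [9] restrict delivery to clique covers or placement delivery arrays. The counting bounds of [10] allow any delivery, and refine the asymptotic bound mainly by integer rounding.

In this paper, we bound the excess over $L_0$ for *every* Map outcome and *every* one-round code, when $2\le t\le K-1$. We define an explicit imbalance $\Delta$ and prove that the optimal excess lies between $\Delta/C_t$ and $\Delta$, where $C_t=O(t^2\sqrt{\log t})$. The lower bound is our main contribution. It says that coding across the whole network cannot remove more than a fixed share of the local imbalances.

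For random execution ($r<p$), this replaces the $o(N)$ term of [2] by exponentially small upper and lower bounds, whose exponents agree within an absolute constant. When $p=1$, we find the exact exponent. A second converse shows that, for fixed $r$ and many servers, the relative excess initially decays at most about logarithmically in $N$.

Both converses start from the known device of averaging an acyclic bound over orderings of the servers [11], and then analyze its slack through a comparison inequality for submodular functions. That inequality was suggested by the random-set bound of Feige, Mirrokni and Vondrák [12] and by Razborov's bound on submodular complexity measures [13]. Its proof adapts the integration-by-parts proof of the Sudakov–Fernique inequality (see [14]).

Section II gives the model, Section III an example, and Section IV the results. Section V describes the scheme, and Section VI proves the two converses. Section VII relates the imbalance to the number of subfiles. Section VIII concludes.

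## II. Problem Statement

We use the model of [2], with $N$ subfiles, $Q$ keys and $K$ servers. The numbers $t=rK$, $m=pK$, $\eta=Q/K$ and $pN$ are integers. Throughout, $2\le t\le K-1$ and $t\le m\le K$.

### Step 1: Map Tasks Assignment

Every subfile is assigned to $m$ servers, in such a way that every server receives $pN$ subfiles.

### Step 2: Map Tasks Execution

Subfile $n$ is mapped by a uniformly random $t$-subset $\mathcal A'_n$ of its $m$ servers, independently over $n$. These servers learn the $F$-bit values $v_{1n},\dots,v_{Qn}$. For a $t$-set $T$ of servers, let $a_T$ be the number of subfiles with $\mathcal A'_n=T$. We call $a=(a_T)$ the *outcome*.

### Step 3: Reduce Tasks

The keys are partitioned into sets $\mathcal W_1,\dots,\mathcal W_K$ of size $\eta$. Server $k$ needs $v_{qn}$ for all $q\in\mathcal W_k$ and all $n$.

**Definition 1 (Data Shuffling).** Given the sets $\mathcal A'_n$, each Server $k$ multicasts a fixed-length message $X_k$, which is an arbitrary function of the values it has computed. For every choice of the values, each server must recover what it needs from the messages and all of its own Map results. The load is the total number of bits sent, divided by $F$. We write $L^*(a)$ for the minimum load at outcome $a$, and $L^*(r)$ for the minimum of $\mathbb E L^*(a)$ over assignments. $\square$

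We assume that $t$ divides $\eta F$, so that data can be cut into segments. Only the upper bounds use this. If $t$ divides $\eta$, our scheme uses whole values and whole $F$-bit time slots.

Our baseline is the following result of [2], [4], where $N\to\infty$ with the other parameters fixed:
$$L_0\le L^*(r)\le L_0+o(N),\qquad L_0\triangleq\frac{QN}{K}\Big(\frac1r-1\Big)=\frac{\eta N(K-t)}t. \tag{1}$$
Uncoded shuffling has load $tL_0$.

**Definition 2 (Imbalance).** A *group* is a set $S$ of $t+1$ servers, and its *faces* are its $t$-subsets $T\subset S$. Let
$$Y_{S,T}=t\,a_T-\sum_{T'\subset S}a_{T'},\qquad \Delta(a)=\frac\eta t\sum_S\max_{T\subset S}\,(Y_{S,T})^+. \qquad\square$$

Every $t$-set lies in $K-t$ groups. Hence
$$\sum_S\ell_S=L_0+\Delta(a),\qquad\text{where }\ \ell_S\triangleq\eta\max\Big\{\max_{T\subset S}a_T,\ \frac1t\sum_{T\subset S}a_T\Big\}. \tag{2}$$

## III. Excess Load: A Motivating Example

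Let $K=4$, $Q=8$, $N=12$ and $t=2$, so that $L_0=24$. Suppose $a_{\{1,2\}}=3$, $a_{\{3,4\}}=1$, and the other four counts are $2$.

In the group $\{1,2,3\}$, the servers need $4,4,6$ values. Halving each request and padding, as in [2], takes $3+3+2=8$ transmissions. However, it is enough for the servers to send $3,3,1$ XORs. In the group $\{1,3,4\}$, the needs $2,4,4$ are likewise met by $3,1,1$ XORs instead of six. Over all four groups, the load drops from $28$ to $L_0$. Thus moderate fluctuations in the counts cost nothing.

Now let $K=Q=5$ and $N=4$, let Server $k$ reduce key $k$, and let Subfile $n$ be mapped at Servers $n$ and $n+1$. Here $L_0=6$ and $\Delta=3$, so serving the groups separately costs $9$. The values $v_{51},v_{52},v_{13},v_{14}$ are each alone in their groups. Yet they can be delivered in three transmissions: Servers 2, 3 and 4 send
$$v_{51}\oplus v_{52},\qquad v_{52}\oplus v_{13},\qquad v_{13}\oplus v_{14}.$$
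Server 1 knows $v_{51}$ and Server 5 knows $v_{14}$, so both decode, and the load drops to $8$. A converse therefore cannot simply add up the costs of the groups.

## IV. Main Results

**Theorem 1.** *Let $2\le t\le K-1$. For every $N$ and every outcome $a$,*
$$L_0+\frac{\Delta(a)}{C_t}\le L^*(a)\le L_0+\Delta(a),\qquad C_t\triangleq1+160(t+1)^2\sqrt{\ln 2t}. \tag{3}$$
*Consequently, the same bounds hold for $L^*(r)$, with $\Delta(a)$ replaced by the minimum of $\mathbb E\Delta(a)$ over assignments.*

The upper bound is proved in Section V and the lower bound in Section VI.

**Corollary 1.** *The load $L_0$ is achievable at outcome $a$ if and only if $t\max_{T\subset S}a_T\le\sum_{T\subset S}a_T$ for every group $S$.*

For $t=2$, this condition is the triangle inequality.

*Remark 1.* The factor $C_t$ is optimal up to $O(\sqrt{\log t})$. For $K=qt$, $q\ge2$, $N=q^{t-1}$ and $t(t-1)\mid F$, the scheme of [7] has load $\frac t{t-1}L_0$. Its sets $\mathcal A'_n$ are the words of a single parity-check code, so a group contains at most one of them. By (2), $\Delta=(t-1)L_0$. Hence $C_t$ cannot be replaced by anything below $(t-1)^2$. $\square$

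The next theorem makes (3) explicit when the execution is random.

**Theorem 2.** *Let $2\le t<m\le K$ and $\lambda=N/\binom Kt$. For an absolute constant $c>0$ and every admissible $N$,*
$$c\,t^{-10}\exp\Big(-\frac{25\lambda}{t^2}\Big)\le\frac{L^*(r)}{L_0}-1\le3t\exp\Big(-\frac{\lambda}{12t^2}\Big). \tag{4}$$
*If $p=1$ and all parameters other than $N$ are fixed, then*
$$\lim_{N\to\infty}\big(L^*(r)-L_0\big)^{1/N}=1-\frac{t+1-t\big(\frac t{t-1}\big)^{(t-1)/t}}{\binom Kt}. \tag{5}$$

*Remark 2.* For fixed $K$ and $r<p$, the scheme of [2] exceeds $L_0$ by order $\sqrt N$, since it pads counts whose differences have that order. By (4), the optimal excess is exponentially small in $N$, but never zero. $\square$

Near-optimal load needs many subfiles even when the execution is deterministic.

**Corollary 2.** *If $r=p$ and $N\le\frac{1-r}{2t}\binom Kt$, then $L^*(r)\ge\big(1+\frac1{(2t-1)C_t}\big)L_0$.*

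*Remark 3.* By (4) and Corollary 2, each fixed $t\ge2$ has an $\epsilon_t>0$ such that load $(1+\epsilon_t)L_0$ requires $N=\Omega_t(K^t)$, for every $p$. In contrast, when $r=p$ and $t\mid K$, load $\frac t{t-1}L_0$ needs only $(K/t)^{t-1}$ subfiles [7]. $\square$

These gaps shrink as $t$ grows. Our last bound stays positive when $r$ and $N$ are fixed and $K\to\infty$.

**Theorem 3.** *Let $N\ge2$, $J=\lceil6/r\rceil$ and $d=\lceil J\log_2N/(1-r)\rceil$. If $d+J\le K$, then every outcome $a$ satisfies*
$$\frac{L^*(a)}{L_0}-1\ge\frac1{20Jd\sqrt{\ln2d}}-\frac1{t+1}. \tag{6}$$
*In particular, each $r\in(0,1)$ has a constant $c_r>0$ such that, for every $p$,*
$$L^*(r)\ge\Big(1+\frac{c_r}{\ln N\sqrt{\ln\ln N}}\Big)L_0$$
*whenever $N\ge16$ and $\ln N\sqrt{\ln\ln N}\le c_rK$.*

## V. The Scheme: General Description and Performance Analysis

### A. The Scheme

**Map Tasks Assignment.** Let $B=K/\gcd(K,m)$. It divides $N$ because $pN$ is an integer. Split the subfiles into batches of size $B$. For each batch independently, place the servers on a circle in uniformly random order. Assign the subfiles of the batch to $B$ arcs of $m$ servers, laid end to end.

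Every server lies in exactly $m/\gcd(K,m)$ of these arcs, so the assignment is valid. Each arc is a uniformly random $m$-set.

**Data Shuffling.** In a group $S$, Server $k$ needs $\eta a_{S\setminus k}$ values that all other members know. The numbers $\ell_S-\eta a_{S\setminus k}$ are nonnegative, and their sum is at least $\ell_S$. We can therefore choose multiples $z_k$ of $1/F$ with
$$0\le z_k\le\ell_S-\eta a_{S\setminus k},\qquad\sum_{k\in S}z_k=\ell_S.$$
Pad the data needed by Server $k$ to $(\ell_S-z_k)F$ bits. Cut it into one segment of $z_iF$ bits for each $i\in S\setminus k$. Server $i$ sends the XOR of the $t$ segments indexed by $i$, and each receiver cancels the $t-1$ segments that it knows.

*Remark 4.* Unequal segment lengths appear in [5], [6], and the sufficiency part of Corollary 1 is essentially contained in [6]. We claim no novelty for this delivery rule. $\square$

### B. Performance of the Scheme

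Group $S$ costs $\ell_S$ at any outcome, so (2) gives the upper bound in Theorem 1.

We next prove the upper bound in (4). Let $t<m$ and $M=\binom mt\ge m$. Fix a group $S$ and a face $T$, and put
$$\theta=\frac1{6t^2},\qquad\alpha=\exp((t-1)\theta)-1,\qquad\beta=1-\exp(-\theta).$$
From $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get $\alpha\le t\theta$ and $\alpha-t\beta\le-\theta+t^2\theta^2$. Also $\beta\le\theta$.

Condition on the circle of one batch. Let $\nu_{T'}$ be the expected number of its subfiles that are mapped at $T'$. Then $\nu_{T'}\le m/M\le1$, and its mean over circles is $\nu=B/\binom Kt$. The contribution of this batch to $Y_{S,T}$ has conditional moment generating function at most $\exp(\Psi)$ at $\theta$, where
$$\Psi=\alpha\nu_T-\beta\sum_{T'\subset S,\,T'\ne T}\nu_{T'}.$$
We have $|\Psi|\le t\theta\le1$ and $\Psi^2\le t^2\theta^2\nu_T+t\theta^2\sum_{T'\ne T}\nu_{T'}$. Hence
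$$\mathbb E\exp(\Psi)\le1+\nu(-\theta+3t^2\theta^2)\le\exp(-\nu\theta/2).$$

The batches are independent, so $\mathbb E\exp(\theta Y_{S,T})\le\exp(-\lambda\theta/2)$. Now use $y^+\le\exp(\theta y-1)/\theta$ and sum over the $(K-t)\binom Kt$ pairs $(S,T)$:
$$\frac{\mathbb E\Delta}{L_0}\le\frac{3t^2}{\lambda}\exp\Big(-\frac\lambda{12t^2}\Big).$$
Some fixed assignment does at least as well. This proves the upper bound in (4) for $\lambda\ge t^2$. For $\lambda<t^2$, uncoded shuffling already meets it.

## VI. Lower Bounds on $L^*(r)$

We first prove two inequalities for submodular functions, and then apply them to the messages of an arbitrary scheme.

### Two Comparison Inequalities

Let $h$ be a submodular function on the subsets of a finite set $E$, with $h(\emptyset)=0$. Define
$$\operatorname{con}(h)=\max_{\mathcal B\subseteq E}\big[h(\mathcal B)+h(E\setminus\mathcal B)-h(E)\big].$$
This quantity is unchanged when an additive function $y(\mathcal B)=\sum_{e\in\mathcal B}y_e$ is added to $h$.

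A vector $y$ is a *base* of $h$ if $y(\mathcal B)\le h(\mathcal B)$ for all $\mathcal B$, with equality at $E$. By the theorems of Edmonds and Lovász (see [15, Ch. 3]), for any $\tau_0\le\min_ez_e$,
$$\hat h(z)\triangleq\max_{y\text{ base}}\langle y,z\rangle=\tau_0h(E)+\int_{\tau_0}^\infty h(\{e:z_e\ge\tau\})\,d\tau. \tag{7}$$
Thus $\hat h$ is convex and positively homogeneous. The integral also shows that:

- $\hat h(\mathbf 1_{\mathcal B})=h(\mathcal B)$;
- $\hat h(z+\tau\mathbf 1)=\hat h(z)+\tau h(E)$;
- $\hat h(z\vee z')+\hat h(z\wedge z')\le\hat h(z)+\hat h(z')$, for the coordinatewise maximum and minimum.

**Lemma 1.** *Let $d\ge2$ and $0\le l\le d$, and let $E$ be the family of $l$-subsets of a finite set $U$. Let $(\xi_i)_{i\in U}$ be independent, with density proportional to $(1-x^2)^{b-1}$ on $[-1,1]$, where $b=4\ln2d$. Put $Z_e=\sum_{i\in e}\xi_i$. Then*
$$\operatorname{con}(h)\le\kappa_d\,\mathbb E\hat h(Z),\qquad\kappa_d\triangleq20\sqrt{\ln2d}.$$

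*Proof.* The case $l=0$ is trivial. Let $R=\mathbb E\hat h(Z)$, which is nonnegative by Jensen's inequality.

Let $u$ be the convolution of $\hat h$ with a centered Gaussian density of covariance $\epsilon^2I$. Then $u$ is smooth and convex, and $\hat h\le u\le\hat h+O(\epsilon)$. By convexity of $u$ and subadditivity of $\hat h$,
$$\langle\nabla u(z'),z\rangle\le u(z'+z)-u(z')\le\hat h(z). \tag{8}$$
The last two properties listed above pass to $u$. So its Hessian has zero row sums and nonpositive off-diagonal entries $-\omega_{ee'}$, and
$$x^{\mathsf T}(\nabla^2u)\,x'=\sum_{\{e,e'\}}\omega_{ee'}(x_e-x_{e'})(x'_e-x'_{e'}). \tag{9}$$

For Lipschitz $\phi$, integration by parts gives
$$\mathbb E[\xi_i\phi(\xi_i)]=\frac1{2b}\,\mathbb E[(1-\xi_i^2)\phi'(\xi_i)]. \tag{10}$$
Taking $\phi(x)=\exp(sx)$ and integrating in $s$ yields $\mathbb E\exp(s\xi_i)\le\exp(s^2/4b)$. Therefore
$$\mathbb E\max_{i\in e}|\xi_i|\le\min_{s>0}\Big(\frac{\ln2d}s+\frac s{4b}\Big)=\frac12.$$

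Fix $\mathcal B\subseteq E$. For $|\theta|<1$, define
$$\psi_e=\mathbf 1_{\mathcal B}(e)\Big(1-\max_{i\in e}|\xi_i|\Big),\qquad\varphi(\theta)=\mathbb E\,u(Z+\theta\psi).$$
Then $\mathbb E\psi=\gamma\mathbf 1_{\mathcal B}$ for some $\gamma\ge1/2$. Below, $\omega_{ee'}$ is evaluated at $Z+\theta\psi$.

Distinct $e,e'$ have equal size, so there exist $i\in e\setminus e'$ and $j\in e'\setminus e$. These satisfy
$$(\psi_e-\psi_{e'})^2\le\psi_e^2+\psi_{e'}^2\le(1-\xi_i^2)+(1-\xi_j^2).$$
By (9),
$$\varphi''(\theta)\le\mathbb E\sum_{\{e,e'\}}\omega_{ee'}\sum_{i\in e\triangle e'}(1-\xi_i^2). \tag{11}$$

Let $\chi_i$ be the indicator vector of $\{e:i\in e\}$, so that $Z=\sum_i\xi_i\chi_i$. The derivative $\partial_i\psi_e$ with respect to $\xi_i$ vanishes for $i\notin e$ and has absolute value at most $1$. Using (8), (10), (9) and (11) in turn,
$$\begin{aligned}
R&\ge\sum_i\mathbb E\big[\xi_i\langle\nabla u(Z+\theta\psi),\chi_i\rangle\big]\\
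&=\frac1{2b}\sum_i\mathbb E\big[(1-\xi_i^2)\,\chi_i^{\mathsf T}(\nabla^2u)(\chi_i+\theta\partial_i\psi)\big]\\
&=\frac1{2b}\sum_i\mathbb E\Big[(1-\xi_i^2)\sum_{e\ni i,\ e'\not\ni i}\omega_{ee'}(1+\theta\partial_i\psi_e)\Big]\ \ge\ \frac{1-|\theta|}{2b}\,\varphi''(\theta).
\end{aligned}$$

For $0<\theta<1$, Jensen's inequality gives $\varphi(\pm\theta)\ge\hat h(\pm\theta\gamma\mathbf 1_{\mathcal B})$. Together with Taylor's formula, this yields
$$\theta\gamma\big[h(\mathcal B)+h(E\setminus\mathcal B)-h(E)\big]\le\varphi(\theta)+\varphi(-\theta)\le2R+O(\epsilon)+\frac{2b\theta^2}{1-\theta}R.$$
Let $\epsilon\to0$ and take $\theta=1/(1+\sqrt b)$. The bracket is then at most $(4+8\sqrt b)R\le\kappa_dR$. $\blacksquare$

**Lemma 2.** *Let $E=\binom Ut$ with $t\ge2$, and suppose that $h\ge0$. Let $W_s\subseteq U$ contain each element independently with probability $s$. Then*
$$\operatorname{con}(h)\le\Gamma\int_0^1\mathbb E\,h\Big(\binom{W_s}t\Big)\,ds,\qquad\Gamma\triangleq4(t+1)^2\kappa_t.$$

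*Proof.* Write $\rho(s)$ for the integrand. Take $\xi$, $Z$ and $R$ as in Lemma 1 with $d=t$, and fix $\beta>0$. Given $\xi$, put each $i$ in a set $W$ independently with probability $\exp(-\beta(1-\xi_i))$.

Unconditionally, $W$ has the law of $W_{s(\beta)}$, where $s(\beta)=\mathbb E\exp(-\beta(1-\xi_i))$. Given $\xi$, the event $e\subseteq W$ has probability $z_e=\exp(-\beta(t-Z_e))$. By Jensen's inequality, (7) and $h\ge0$,
$$\rho(s(\beta))\ge\mathbb E\hat h(z)\ge\mathbb E\int_{-t}^th(\{e:Z_e\ge\tau\})\,\beta\exp(-\beta(t-\tau))\,d\tau\ge\beta\exp(-2\beta t)R.$$
Since $-s'(\beta)\ge\exp(-2\beta)$,
$$\int_0^1\rho(s)\,ds\ge R\int_0^\infty\beta\exp(-2\beta(t+1))\,d\beta=\frac R{4(t+1)^2}.$$
Lemma 1 completes the proof. $\blacksquare$

### Entropy Functions of a Shuffling Scheme

Fix an outcome and a scheme with load $L$. We measure loads and entropies in units of $\eta F$ bits, which amounts to taking $\eta=1$.

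A *request* is a pair $(k,n)$ with $k\notin\mathcal A'_n$. Its data is $\{v_{qn}:q\in\mathcal W_k\}$, and its group is $\mathcal A'_n\cup\{k\}$. Let the data of the requests be independent and uniform, and set all other values to zero. We write:

- $\mathcal R$ for the set of all requests, so that $|\mathcal R|=tL_0$;
- $\mathcal R_k$ for the requests of Server $k$;
- $\mathcal I_k$ for the requests whose group does not contain $k$.

Server $k$ knows exactly the data of the requests outside $\mathcal R_k\cup\mathcal I_k$.

Let $V_P$ denote the data of $P\subseteq\mathcal R$, and let $X=(X_1,\dots,X_K)$. Define
$$f(P)=H(X\mid V_{\mathcal R\setminus P}),\qquad f_k(P)=H(X_k\mid V_{\mathcal R\setminus P}).$$
These functions are nondecreasing and vanish at $\emptyset$. They are submodular, because $H(X\mid V_C)=H(X,V_C)-|C|$ is submodular in $C$, and likewise for $X_k$. Adding one request raises $f$ by at most $1$. Moreover, $f\le\sum_kf_k$ and $f_k(P)=f_k(P\setminus\mathcal I_k)$.

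Write $f(P\mid P')=f(P\cup P')-f(P')$, and put $g_k(P)=f(P\mid\mathcal I_k)$. We claim that
$$g_k(P)\ge f_k(P)+|P\cap\mathcal R_k|. \tag{12}$$
Indeed, let $C=\mathcal R\setminus(P\cup\mathcal I_k)$ and $P'=P\setminus(\mathcal I_k\cup\mathcal R_k)$. Then
$$g_k(P)=I(X;V_{P'}\mid V_C)+I(X;V_{P\cap\mathcal R_k}\mid V_C,V_{P'}).$$
The pair $(V_C,V_{P'})$ includes everything Server $k$ knows. So the first term is at least $H(X_k\mid V_C)\ge f_k(P)$, and the second equals $|P\cap\mathcal R_k|$ by decodability.

Finally, order the servers in any way. Let $P_k$ be the set of requests whose group contains no server preceding $k$. Submodularity gives $f(P_k)-f(P_k\cap\mathcal I_k)\ge g_k(P_k)$. These differences telescope, so
$$H(X)=f(\mathcal R)\ge\sum_kg_k(P_k). \tag{13}$$

### First Bound (Theorem 1)

We identify a family of groups with the set of requests belonging to those groups. Let $\Omega_k$ be the family of groups containing $k$, and let $\Sigma=\sum_kH(X_k)\le L$.

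Choose a base $(x_{k,S})_{S\in\Omega_k}$ of $f_k$ on $\Omega_k$. Its entries sum to $H(X_k)$. Put
$$w_{k,S}=x_{k,S}+a_{S\setminus k},\qquad h_k=g_k-w_k\ \text{ on }\Omega_k.$$
By (12), $h_k\ge f_k-x_k\ge0$.

Give the servers independent uniform labels in $[0,1]$, and order them by decreasing label. If Server $k$ has label $s$, then $P_k\setminus\mathcal I_k$ consists of the groups $T\cup\{k\}$ with $T\in\binom{W_s}t$, where $W_s$ is the set of servers with smaller labels. Overall, each $S\in\Omega_k$ occurs with probability $1/(t+1)$. Taking expectations in (13) gives
$$\Sigma\ge\frac{\Sigma+tL_0}{t+1}+\sum_k\mathbb E\,h_k(P_k\setminus\mathcal I_k).$$

Set $\epsilon_k=\Gamma\,\mathbb Eh_k(P_k\setminus\mathcal I_k)$, and apply Lemma 2 to both $h_k$ and $f_k-x_k$. On the ground set $\Omega_k$, we obtain
$$\operatorname{con}(g_k)\le\epsilon_k,\qquad\operatorname{con}(f_k)\le\epsilon_k,\qquad\sum_k\epsilon_k\le\frac{\Gamma t}{t+1}(\Sigma-L_0). \tag{14}$$
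Hence every $\mathcal B\subseteq\Omega_k$ satisfies
$$f(\mathcal B\mid\mathcal R\setminus\mathcal B)=g_k(\Omega_k)-g_k(\Omega_k\setminus\mathcal B)\ge g_k(\mathcal B)-\epsilon_k\ge w_k(\mathcal B)-\epsilon_k, \tag{15}$$
$$f_k(\mathcal B)\le f_k(\Omega_k)-f_k(\Omega_k\setminus\mathcal B)+\epsilon_k\le x_k(\mathcal B)+\epsilon_k. \tag{16}$$

These inequalities let us choose a different server in each group, with no acyclicity requirement. Let $k(S)$ maximize $w_{k,S}$ over $k\in S$, and put
$$x_S=\sum_{k\in S}x_{k,S},\qquad\delta_S=(w_{k(S),S}-x_S)^+.$$
Let $\mathcal C=\{S:\delta_S>0\}$ and $\mathcal C_k=\{S\in\mathcal C:k(S)=k\}$. The families $\mathcal C_k$ partition $\mathcal C$. By submodularity, (15) and (16),
$$\sum_k\big(w_k(\mathcal C_k)-\epsilon_k\big)\le f(\mathcal C)\le\sum_kf_k(\mathcal C\cap\Omega_k)\le\sum_{S\in\mathcal C}x_S+\sum_k\epsilon_k.$$
Thus $\sum_S\delta_S\le2\sum_k\epsilon_k$.

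For all $k\in S$, we have $x_{k,S}+a_{S\setminus k}\le x_S+\delta_S$. Also $x_{k,S}\ge0$, since $f_k$ is nondecreasing. Using these inequalities singly, and then summed over $k$, gives
$$\max_{T\subset S}a_T\le x_S+\delta_S,\qquad\sum_{T\subset S}a_T\le t\,x_S+(t+1)\delta_S.$$
So $\ell_S\le x_S+\frac{t+1}t\delta_S$. Summing over $S$ and using (2) and (14),
$$L_0+\Delta\le\Sigma+2\Gamma(\Sigma-L_0).$$
Since $1+2\Gamma=C_t$ and $\Sigma\le L$, Theorem 1 follows. $\blacksquare$

### Second Bound (Theorem 3)

With few subfiles, a small sample of servers predicts which subfiles the other servers have mapped. We show that a nearly optimal scheme can make little use of such predictable side information.

Put $\epsilon=L-\frac t{t+1}L_0$. For a uniformly random ordering, $\mathbb E\sum_k|P_k\cap\mathcal R_k|=\frac t{t+1}L_0$. By (12), each term $g_k(P_k)-|P_k\cap\mathcal R_k|$ is nonnegative. Keeping only the term of the second server in (13) shows that, for a uniformly random pair $i\ne k$,
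$$\mathbb E\big[g_k(\mathcal I_i)-|\mathcal I_i\cap\mathcal R_k|\big]\le\epsilon. \tag{17}$$

*1) Sampling servers.* Choose disjoint sets $U$ and $\mathcal J$ of $d$ and $J$ servers uniformly at random. The *pattern* of Subfile $n$ is $e(n)=U\setminus\mathcal A'_n$. For $k\in\mathcal J$, let $\mathcal B_k$ consist of the patterns for which at least half of the subfiles with that pattern were not mapped by $k$. Call $n$ *regular* if
$$k\notin\mathcal A'_n\iff e(n)\in\mathcal B_k\qquad\text{for all }k\in\mathcal J.$$

For uniform $n$, reveal the bits $\mathbf 1[k\in\mathcal A'_n]$ in a random order of the servers. Their expected conditional entropies, in bits, are nonincreasing and sum to at most $\log_2N$. So the $(d+1)$-st is at most $(\log_2N)/d$.

The error probability of a majority guess is at most half the conditional entropy. Hence the expected fraction of irregular subfiles is at most $J(\log_2N)/(2d)\le(1-r)/2$. Let $G$ be the set of requests $(k,n)$ with $k\in\mathcal J$ and $n$ regular. Then
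$$\mathbb E|G|\ge JN(1-r)/2\ge3L_0. \tag{18}$$

*2) Applying Lemma 1.* Fix $k\in\mathcal J$. For a family $\mathcal B$ of subsets of $U$, let $D_k(\mathcal B)$ be the set of requests in $G\cup\mathcal R_k$ whose subfile has its pattern in $\mathcal B$. The function
$$h_k(\mathcal B)=g_k(D_k(\mathcal B))-|D_k(\mathcal B)\cap\mathcal R_k|$$
is submodular and nonnegative.

For $i\in U$, let $E^i$ be the family of subsets of $U$ containing $i$. Then $D_k(E^i)\subseteq\mathcal I_i$, and these two sets have the same intersection with $\mathcal R_k$. By (17), the quantities $\Lambda_k=\sum_{i\in U}h_k(E^i)$ satisfy
$$\mathbb E\sum_{k\in\mathcal J}\Lambda_k\le Jd\epsilon. \tag{19}$$

Let $E_l$, $E_{>l}$ and $E_{\ge l}$ denote the families of subsets of $U$ of the indicated sizes. On $E_l$, define
$$h_{k,l}(\mathcal B)=h_k(\mathcal B\cup E_{>l})-h_k(E_{>l}).$$
Take $\xi$ and $Z$ as in Lemma 1. For each $l$, choose a base of $h_{k,l}$ attaining $\hat h_{k,l}(Z)$.

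By submodularity, these bases concatenate to a base $y$ of $h_k$, and $y(E_{>l})=h_k(E_{>l})$. Counting each pattern once per element gives $\sum_iy(E^i)=\sum_ly(E_{>l})$. Therefore
$$\sum_{l=0}^d\big[\hat h_{k,l}(Z)+h_k(E_{>l})\big]=\sum_{i\in U}(1+\xi_i)\,y(E^i)\le\sum_{i\in U}(1+\xi_i)\,h_k(E^i).$$
Averaging over $\xi$, and using Lemma 1 and $\kappa_d\ge1$, we get
$$\sum_{l=0}^d\big[\operatorname{con}(h_{k,l})+h_k(E_{>l})\big]\le\kappa_d\Lambda_k. \tag{20}$$

*3) Counting requests.* Let $G_{k,l}$ be the requests in $G\cap\mathcal R_k$ with pattern size $l$. Let $G_{\ge l}$ be the requests in $G$ with pattern size at least $l$. Put
$$\mathcal B=\mathcal B_k\cap E_l,\qquad P'=\mathcal I_k\cup D_k(E_{\ge l}\setminus\mathcal B),\qquad D'=D_k(\mathcal B)\cap\mathcal R_k.$$
Regularity gives $G_{k,l}\subseteq D'$. It also shows that a request in $G\setminus\mathcal R_k$ with pattern in $\mathcal B$ lies in $\mathcal I_k$. Hence $D_k(\mathcal B)\setminus\mathcal I_k=D'$ and $G_{\ge l}\setminus G_{k,l}\subseteq P'$. It follows that
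$$\begin{aligned}
f(G_{k,l}\mid G_{\ge l}\setminus G_{k,l})&\ge f(G_{k,l}\mid P')\\
&\ge|G_{k,l}|+f(D'\mid P')-|D'|\\
&=|G_{k,l}|+h_{k,l}(E_l)-h_{k,l}(E_l\setminus\mathcal B)\\
&\ge|G_{k,l}|-\operatorname{con}(h_{k,l})-h_k(E_{>l}).
\end{aligned}$$
The last step uses $h_{k,l}(\mathcal B)\ge-h_k(E_{>l})$.

Add the sets $G_{k,l}$ one at a time, in order of decreasing $l$. By submodularity and (20),
$$L\ge f(G)\ge|G|-\kappa_d\sum_{k\in\mathcal J}\Lambda_k.$$
Now (18) and (19) give $L_0+\epsilon\ge L\ge3L_0-\kappa_dJd\epsilon$. Hence $\epsilon\ge L_0/(\kappa_dJd)$, which is (6). The last assertion of Theorem 3 follows because $J=O_r(1)$, $d=O_r(\log N)$ and $t=rK$. $\blacksquare$

## VII. Number of Subfiles vs. Communication Load

By Theorem 1, it remains to bound the imbalance from below. We continue to take $\eta=1$.

### A. Deterministic Execution

For a family $\mathcal G$ of $t$-sets, let $n_S$ be the number of faces of $S$ in $\mathcal G$, and let $\partial\mathcal G=\{S:n_S>0\}$. The *density* of $\mathcal G$ is $|\mathcal G|/\binom Kt$.

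**Lemma 3.**

*(a) If every server lies in at most $\frac1{2t}\binom{K-2}{t-1}$ members of $\mathcal G$, then $|\partial\mathcal G|\ge\frac{K-t}{t-1/2}|\mathcal G|$.*

*(b) If $\mathcal G$ has density $\sigma\le1/2$, then $0<n_S<t+1$ for at least a fraction $2\sigma/(t+1)$ of the groups.*

*Proof.* The Johnson graph on the $t$-sets has eigenvalues $(t-j)(K-t-j)-j$, for $0\le j\le\min(t,K-t)$. Eigenspace $0$ consists of the constants. Eigenspaces $0$ and $1$ together are spanned by the indicators of $\{T:k\in T\}$ [16, Ch. 6].

Let $\pi_j$ be the squared norm of the projection of $\mathbf 1_{\mathcal G}$ on eigenspace $j$. Then
$$\sum_Sn_S^2=\sum_j(K-t-j)(t+1-j)\pi_j\le(K-t)\big[(t-1)|\mathcal G|+2\pi_0+\pi_1\big]. \tag{21}$$

(a) The Gram matrix of these indicators has diagonal entries $\binom{K-1}{t-1}$ and off-diagonal entries $\binom{K-2}{t-2}$. So the degrees of the servers in $\mathcal G$ satisfy
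$$\sum_k\deg(k)^2=t\binom{K-1}{t-1}\pi_0+\binom{K-2}{t-1}\pi_1\ge\binom{K-2}{t-1}(2\pi_0+\pi_1).$$
The left side is at most $t|\mathcal G|\max_k\deg(k)$, so $2\pi_0+\pi_1\le|\mathcal G|/2$. Since $\sum_Sn_S=(K-t)|\mathcal G|$, the claim follows from (21) and Cauchy–Schwarz.

(b) We have $\pi_0=\sigma|\mathcal G|$ and $\pi_0+\pi_1\le|\mathcal G|$. So (21) gives
$$\sum_Sn_S(t+1-n_S)\ge(K-t)(1-\sigma)|\mathcal G|=(t+1)\sigma(1-\sigma)\binom K{t+1}.$$
Each term is at most $(t+1)^2/4$, which proves the claim. $\blacksquare$

*Proof of Corollary 2.* Each server maps $rN\le\frac1{2t}\binom{K-2}{t-1}$ subfiles. Hence Lemma 3(a) applies to every family $\{T:a_T\ge j\}$ with $j\ge1$. By (2),
$$L_0+\Delta\ge\sum_S\max_{T\subset S}a_T=\sum_{j\ge1}|\partial\{T:a_T\ge j\}|\ge\frac{(K-t)N}{t-1/2}.$$
So $\Delta\ge L_0/(2t-1)$, and Theorem 1 applies. $\blacksquare$

### B. Random Execution

We now prove the lower bound in (4). Fix any assignment, and let $\mu_T=\mathbb Ea_T$. These numbers have average $\lambda$, and for every server $k$,
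$$\sum_{T\ni k}\mu_T=rN=\lambda\binom{K-1}{t-1}\le\lambda t\binom{K-2}{t-1}. \tag{22}$$
Let $\mathcal G_\tau=\{T:\mu_T>\tau\}$, and let $\sigma$ be the density of $\mathcal G_{\lambda/2}$. We distinguish two cases.

**1) $\sigma\le1/(16t^3)$.**

Put $\tau_0=2t^2\lambda$. By (22), Lemma 3(a) applies to $\mathcal G_\tau$ for all $\tau\ge\tau_0$.

Keep only the groups in $\partial\mathcal G_{\tau_0}$ in the sum defining $\Delta(\mu)$, and write $\mu_T=(\mu_T-\tau_0)^++\min(\mu_T,\tau_0)$. In each such group, the truncated parts contribute at least $\tau_0-\frac{t+1}t\tau_0=-\tau_0/t$. Hence
$$\begin{aligned}
\Delta(\mu)&\ge\int_{\tau_0}^\infty\Big(|\partial\mathcal G_\tau|-\frac{K-t}t|\mathcal G_\tau|\Big)d\tau-\frac{\tau_0}t|\partial\mathcal G_{\tau_0}|\\
&\ge\frac{K-t}t\Big[\frac1{2t-1}\sum_T(\mu_T-\tau_0)^+-\tau_0\sigma\binom Kt\Big].
\end{aligned}$$
The average of $\min(\mu_T,\tau_0)$ is at most $\lambda/2+\sigma\tau_0$, so $\sum_T(\mu_T-\tau_0)^+\ge(\lambda/2-\sigma\tau_0)\binom Kt$. Since $\Delta$ is convex,
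$$\frac{\mathbb E\Delta(a)}{L_0}\ge\frac{\Delta(\mu)}{L_0}\ge\frac{1/2-4t^3\sigma}{2t-1}\ge\frac1{8t}.$$

**2) $\sigma>1/(16t^3)$.**

Call a group *exposed* if it has a face with mean above $\lambda/2$ and a face with mean at most $2\lambda$. The two faces may coincide.

Let $\sigma'\le1/2$ be the density of $\mathcal G_{2\lambda}$. Every group with a face in $\mathcal G_{\lambda/2}\setminus\mathcal G_{2\lambda}$ is exposed. So is every group counted by Lemma 3(b) for $\mathcal G_{2\lambda}$. The fraction of exposed groups is therefore at least
$$\max\Big\{\sigma-\sigma',\ \frac{2\sigma'}{t+1}\Big\}\ge\frac\sigma{t+1}. \tag{23}$$

Fix an exposed group $S$ and a face $T$ of largest mean. Write $\bar\mu=\mu_T>\lambda/2$ and $\mu_*=\min(\bar\mu,2\lambda)$. The other faces have total mean at most $(t-1)\bar\mu+\mu_*$. The count $a_T$ is binomial with parameters $n_T$ and $1/M$, where $M=\binom mt\ge3$ and $n_T=M\bar\mu\ge1$.

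Condition on $a_T=j\ge\bar\mu$. Each of the $n_T$ subfiles assigned to a superset of $T$ is then mapped at $T$ with probability $j/n_T\ge1/M$, and is otherwise uniform over its other possibilities. The remaining subfiles are unaffected. So the means of the other faces do not increase, and
$$\mathbb E[Y_{S,T}\mid a_T=j]\ge(t-1)(j-\bar\mu)-\mu_*.$$
Let $j_0=\lfloor\bar\mu+\frac{\mu_*}{t-1}+\frac14\rfloor+1$. Since $\bar\mu+\frac{\mu_*}{t-1}\le\frac23n_T$, we have $j_0\le n_T$. The last display gives
$$\mathbb E(Y_{S,T})^+\ge\tfrac14\Pr(a_T\ge j_0).$$

If $\bar\mu<3/8$, then $j_0=1$ and $\Pr(a_T\ge1)\ge\bar\mu/2>\lambda/4$.

If $\bar\mu\ge3/8$, compare with the binomial law with parameters $n_T$ and $j_0/n_T$. Its mean $j_0$ is an integer and hence a median [17]. Applying Cauchy–Schwarz to the likelihood ratio gives
$$\Pr(a_T\ge j_0)\ge\frac14\exp\Big(-\frac{(j_0-\bar\mu)^2}{\bar\mu(1-1/M)}\Big)\ge\frac14\exp\Big(-\frac{24\lambda}{t^2}-13\Big),$$
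where we used $(j_0-\bar\mu)^2\le2\mu_*^2/(t-1)^2+25/8$.

In either event, $\mathbb E(Y_{S,T})^+\ge c_1\min(1,\lambda)\exp(-24\lambda/t^2)$, for an absolute constant $c_1>0$. We have $L_0=\frac{t+1}t\binom K{t+1}\lambda$ and $\min(1,1/\lambda)\ge t^{-2}\exp(-\lambda/t^2)$. With (23), this gives
$$\frac{\mathbb E\Delta(a)}{L_0}\ge c_2\,t^{-7}\exp\Big(-\frac{25\lambda}{t^2}\Big)$$
for an absolute constant $c_2>0$.

Since $C_t=O(t^3)$, Theorem 1 yields the lower bound in (4) in both cases.

It remains to prove (5). When $p=1$ there is only one assignment. By symmetry and Theorem 1, $L^*(r)-L_0$ equals $\mathbb E(Y_{S,T})^+$ up to factors independent of $N$. Here $Y_{S,T}$ is a sum of $N$ independent, identically distributed terms with moment generating function
$$\Phi(\theta)=1+\frac{\exp((t-1)\theta)+t\exp(-\theta)-(t+1)}{\binom Kt}.$$
Its minimum is attained at $\theta_*=\frac1t\ln\frac t{t-1}>0$, and $\Phi(\theta_*)$ is the right side of (5). Since $Y_{S,T}$ is an integer,
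$$\Pr(Y_{S,T}>0)\le\mathbb E(Y_{S,T})^+\le\Phi(\theta_*)^N/\theta_*.$$
By Cramér's theorem [18, Thm. 2.2.3], $\Pr(Y_{S,T}>0)^{1/N}\to\Phi(\theta_*)$. This completes the proof of Theorem 2. $\blacksquare$

## VIII. Conclusion

For one-round shuffling with $2\le t\le K-1$, the excess load of Coded MapReduce is determined by the imbalance within groups of $t+1$ servers, up to a factor depending only on $t$. This identifies exactly the outcomes that attain $L_0$, gives the exponential decay of the excess under random execution, and yields lower bounds on the number of subfiles that hold for nonlinear codes.

We have not determined the exact load when $\Delta>0$, or the exact exponent when $r<p<1$. We also give no scheme matching Theorem 3.
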